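\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=false, pdfborder={0 0 0}]{hyperref}

\newcommand*{\Reals}{\mathbb{R}}
\newcommand*{\Oh}{\mathcal{O}}
\newcommand*{\Pieces}{\mathcal{I}}
\newcommand*{\VP}{\mathsf{VP}}
\newcommand*{\VNP}{\mathsf{VNP}}
\newcommand*{\iu}{\mathrm{i}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\vv}{\mathbf{v}}
\newcommand*{\y}{\mathbf{y}}
\newcommand*{\z}{\mathbf{z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\bibpunct{(}{)}{;}{a}{}{,}

\title{Knots in piecewise polynomial neural networks and the complexity of the permanent}
\author{Claude}
\date{Autonomous unpublished manuscript}

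\begin{document}

\maketitle

\begin{abstract}
A neural network with one input and a piecewise polynomial activation function is a spline.
For the rectified linear unit, the largest possible number of knots is known exactly; with $l$ layers of width $n$, it is about $n^l$.
For activations of degree two or more, the standard upper bound carries an extra factor $2^{\Theta(l^2)}$.
We prove that this factor cannot be attained at any subexponential width.
For $n \le 2^l$, the number of knots is at most $2^{\Oh(l^2/\log(2l/\log n))}$, which is $2^{\Oh(l^2/\log l)}$ at polynomial width.
We then prove that the order of the new exponent cannot be lowered without separating Valiant's classes $\VP$ and $\VNP$: if the permanent has arithmetic circuits of polynomial size, then the bound is tight at all widths from polynomial to exponential.
The same obstacle applies to the long-standing gap in the Vapnik--Chervonenkis dimension of these networks.
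For piecewise quadratic networks with periodic bottlenecks, we show without any hypothesis that the largest number of knots is $2^{\Theta(l^2/\log l)}$.
\end{abstract}

\section{Introduction}

One of the few ways to prove that a neural network is too small for a task is to count the pieces of the function that it computes.
For the rectified linear unit, this count can grow exponentially with depth \citep{Montufar14}, and for a single input it is known exactly.
\citet{Chen16} proved that an $\Reals \to \Reals^p$ network with $n_i$ neurons in layer $i = 1, \dots, l$ has at most
\begin{equation}
    \label{eq:chen}
    (n_1 + 1) \cdots (n_l + 1) - 1
\end{equation}
knots, and that a sawtooth construction attains this number whenever all $n_i \ge 3$; see also \citet{Serra18}.
The proof of the bound rests on the fact that a linear piece has at most one root.

This fact is lost as soon as the activation function has a curved piece, as the squared rectified linear unit and the hard swish do.
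If the activation has degree $k \ge 2$, then a piece of the input to layer $i$ has degree up to $k^{i-1}$.
Allowing each neuron that many roots on every piece, one finds that a network with $l$ layers of width $n$ has at most
\begin{equation}
    \label{eq:classical}
    (\Oh(n))^l \, k^{l(l-1)/2}
\end{equation}
knots.
Iterated sawtooth waves, on the other hand, give only $n^{\Theta(l)}$.
At polynomial width, the logarithm of the number of knots is thus known to lie between orders $l \log l$ and $l^2$.
(Counting all activation patterns, as in \citet{Goldberg95}, gives the bound $2^{\Oh(nl)}$, which does not help once $n \ge l$.)

The same multiplication of degrees limits several basic results.
It produces the term $W l^2$ in the bound $\Oh(W l \log W + W l^2)$ of \citet{Bartlett98} on the Vapnik--Chervonenkis (VC) dimension of piecewise polynomial networks with $W$ parameters.
\citet{Bartlett19} removed this term for piecewise linear activations only.
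The multiplication also enters the depth separation theorem of \citet{Telgarsky16}, and it is the reason for the square root in the lower bounds of \citet{Montana93} and \citet{Mulmuley99} on parallel algebraic computation.
To our knowledge, it has not been known whether the quadratic exponent in~\eqref{eq:classical} can be attained at polynomial width.

We show that it cannot, and we determine how far it can be reduced without resolving the central problem of algebraic complexity.
Call an activation function $\sigma$ \emph{admissible} if it is piecewise polynomial, has at least one breakpoint, and has a piece of degree at least two.
Let $m_\sigma(n, l)$ be the largest number of knots in an $\Reals \to \Reals^p$ network with $l$ hidden layers of at most $n$ such neurons.
All logarithms have base two unless marked otherwise.
Our results are as follows.

\begin{theorem}
    \label{thm:bound}
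    For every admissible $\sigma$, there is a constant $C$ such that
    \begin{equation}
        \label{eq:bound}
        \log m_\sigma(n, l) \le \frac{C \, l^2}{\log(2l / \log n)}
        \qquad \text{for } 2 \le n \le 2^l.
    \end{equation}
\end{theorem}

\begin{theorem}
    \label{thm:tight}
    Suppose that the permanent has real arithmetic circuits of polynomial size, that is, $\VP = \VNP$ over $\Reals$.
    Then for every admissible $\sigma$, there are constants $c, C > 0$ such that for all large $l$,
    \begin{equation}
        \label{eq:tight}
        \log m_\sigma(n, l) \ge \frac{c \, l^2}{\log(2l / \log n)}
        \qquad \text{for } l^C \le n \le 2^l.
    \end{equation}
\end{theorem}

The right-hand side of~\eqref{eq:bound} is $o(l^2)$ whenever $n = 2^{o(l)}$.
For $n > 2^l$, the bound~\eqref{eq:classical} is already $n^{\Oh(l)}$.

The hypothesis of Theorem~\ref{thm:tight} is generally believed to be false, so the theorem is not evidence that such networks exist.
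Its content is that any improvement in the order of~\eqref{eq:bound} at polynomial widths, for any one admissible activation, would prove Valiant's conjecture $\VP \ne \VNP$.
Even a rough analogue of~\eqref{eq:chen}, of the form $(nl)^{\Oh(l)}$, would give an exponential lower bound for the permanent (Corollary~\ref{cor:permanent}).
Removing the term $W l^2$ from the VC dimension bound would also prove $\VP \ne \VNP$ (Corollary~\ref{cor:vc}).

The proof of Theorem~\ref{thm:bound} applies to general piecewise polynomial layers, which select a polynomial map according to the signs of some polynomial \emph{tests} (Section~\ref{sec:description}).
Furthermore, it needs only an occasional layer to be narrow.
In this wider setting, we obtain matching bounds with no hypothesis.

\begin{theorem}
    \label{thm:examples}
    Consider networks with one input and $l$ piecewise polynomial layers, each with at most $l^2$ tests, as $l \to \infty$.
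    \begin{enumerate}
        \item[(a)] If the layers have degree two, and every $s$th layer has width at most $l^2$, where $s = \lfloor \log(l / \log l) \rfloor$, then the largest number of knots is $2^{\Theta(l^2 / \log l)}$.
        \item[(b)] If the layers have degree $k = l$ and width at most $l^2$, then the largest number of knots is $k^{\Theta(l^2)}$.
    \end{enumerate}
\end{theorem}

Several of our tools come from earlier work.
Counting roots with Wronskians goes back to \citet{Polya22} and \citet{Voorhoeve75}, and was applied to arithmetic circuits by \citet{Koiran15}.
The principle that an easy permanent yields easy polynomials with many roots is due to \citet{Burgisser09} and \citet{Koiran11}, and \citet{Hrubes13} considered roots of high multiplicity in this context.
Reading many bits from one real number is the method of \citet{Bartlett98}.
Our explicit polynomials discretize a superoscillatory integral of the kind studied by \citet{Berry94}.
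A different complexity-theoretic contrast between linear and polynomial activations, concerning training, appears in \citet{DoronArad26}.
The new steps here are to share one root count among many consecutive layers, and, conversely, to reuse one set of high powers of the input in every round of bit reading.

Section~\ref{sec:networks} defines the networks and their knots.
Theorem~\ref{thm:bound} is proven in Section~\ref{sec:upper-bound}, and Theorem~\ref{thm:tight} in Section~\ref{sec:tight}.
Section~\ref{sec:examples} gives the two constructions of Theorem~\ref{thm:examples}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Overview of piecewise polynomial networks}
\label{sec:networks}

We begin with the two kinds of layers that appear in the theorems.
We then describe how knots arise, and finally introduce a form of computation that is more convenient than neurons for constructing examples.

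\subsection{Description of the networks}
\label{sec:description}

\begin{definition}
    A function $\sigma : \Reals \to \Reals$ is \emph{admissible} if there is a finite, nonempty set of \emph{breakpoints} such that $\sigma$ is a polynomial on each complementary interval, adjacent intervals carry different polynomials, and the largest degree $k$ of these polynomials is at least two.
    A \emph{$\sigma$-network} of depth $l$ computes
    \[
        \vv_0 := x, \qquad
        \vv_i := \sigma(\mathbf{W}_i \vv_{i-1} + \mathbf{b}_i), \quad i = 1, \dots, l,
    \]
    with $\sigma$ applied to each entry, and outputs an affine function of $\vv_l$.
    The weights and biases are arbitrary real numbers.
    The \emph{width} is the largest dimension of $\vv_1, \dots, \vv_l$.
\end{definition}

\begin{definition}
    A map $\Phi : \Reals^{n'} \to \Reals^n$ is a \emph{piecewise polynomial layer} of width $n$ and degree $k$ with $t$ \emph{tests} if there are polynomials $g_1, \dots, g_t$ of degree at most $k$ with the following property.
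    On each level set of $(\operatorname{sgn} g_1, \dots, \operatorname{sgn} g_t) \in \{-1, 0, 1\}^t$, the map $\Phi$ agrees with a polynomial map of degree at most $k$.
    A network of such layers computes $\vv_0 := x$ and $\vv_i := \Phi_i(\vv_{i-1})$, and outputs an affine function of $\vv_l$.
\end{definition}

The second definition follows the semi-algebraic gates of \citet{Telgarsky16}.
It includes max-pooling and products of neurons.
If $\sigma$ has $\kappa$ breakpoints, then a layer of $n$ neurons is a piecewise polynomial layer of degree $k$ with $\kappa n$ affine tests.

\subsection{Pieces, knots, and roots}
\label{sec:pieces}

A \emph{knot} of a network is a point $x \in \Reals$ that has no neighborhood on which the output is polynomial.
For linear splines, this is the usual notion.
On an interval without knots, the output is a single polynomial.

To locate the knots, we define finite families $\Pieces_i$ of open intervals, called the \emph{pieces} of layer $i$, on which $\vv_i$ is polynomial of degree at most $k^i$.
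Let $\Pieces_0 := \{\Reals\}$.
On a piece $I \in \Pieces_{i-1}$, each test of layer $i$ is a polynomial in $x$ of degree at most $k^i$.
Delete from $I$ the roots of those tests that do not vanish identically on $I$.
The remaining intervals, for all $I$, form $\Pieces_i$.
Every knot is a deleted point, so the number of knots is less than $|\Pieces_l|$.
Bounding each number of roots by the degree gives
\begin{equation}
    \label{eq:naive}
    |\Pieces_l| \le \prod_{i=1}^l (t k^i + 1).
\end{equation}
For affine tests, $k^i$ can be replaced with $k^{i-1}$, which yields both~\eqref{eq:chen} and~\eqref{eq:classical}.

\subsection{Programs of products and comparisons}
\label{sec:programs}

\begin{definition}
    A \emph{program} of depth $l$ and width $n$ transforms an input vector in $l$ steps, each of which produces at most $n$ numbers.
    Each number is either a product $z z'$ or a \emph{comparison} $\one[z > 0]$, where $z$ and $z'$ are affine functions of the numbers from the preceding step.
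    The output is an affine function of the last step.
    An input is \emph{regular} if no comparison receives the argument zero.
\end{definition}

Taking $z' = 1$, a program can carry a number from one step to the next.
In particular, its depth can always be increased.

\begin{lemma}
    \label{lem:simulation}
    Let $\sigma$ be admissible of degree $k$, and let $X$ be a finite set of regular inputs to a program of depth $l$ and width $n$.
    Then some $\sigma$-network of depth $l$ and width at most $2(k+1)n$ agrees with the program on a neighborhood of $X$.
\end{lemma}

\begin{proof}
    By induction on the steps, every comparison is constant near each point of $X$.
    Hence, on a small neighborhood of $X$, all arguments $z$ and $z'$ are bounded, and the arguments of comparisons satisfy $|z| \ge \mu$ for some $\mu > 0$.
    It suffices to write each operation, on such arguments, as a linear combination of at most $2(k+1)$ neurons, since the next layer can absorb the combination.

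    Let $\sigma$ equal a polynomial $\phi$ of degree $k$ on an open interval, and choose distinct points $z_0, \dots, z_k$ in that interval.
    We have $\phi(z_j + z) = \sum_{r=0}^k z_j^r \phi^{(r)}(z) / r!$.
    The Vandermonde matrix is invertible, so these translates span all polynomials of degree at most $k$.
    For small $\epsilon > 0$ and bounded $z$, every such polynomial is therefore a combination of the $k + 1$ neurons $\sigma(z_j + \epsilon z)$.
    Products follow from $4 z z' = (z + z')^2 - (z - z')^2$.

    Next, let $\phi_-$ and $\phi_+$ be the polynomials to the left and right of a breakpoint $z_*$, and let $r \le k$ be the degree of $\phi_+ - \phi_-$.
    Let $\Delta$ be the forward difference with step $\epsilon \mu / (k+1)$.
    Then $\gamma := \Delta^r(\phi_+ - \phi_-)$ is a nonzero constant.
    For small $\epsilon$ and bounded $z$ with $|z| \ge \mu$,
    \[
        (\Delta^r \sigma)(z_* + \epsilon z) - (\Delta^r \phi_-)(z_* + \epsilon z) = \gamma \, \one[z > 0].
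    \]
    Each of the two terms on the left takes at most $k + 1$ neurons.
\end{proof}

\section{Upper bound on the number of knots}
\label{sec:upper-bound}

The estimate~\eqref{eq:naive} allows every piece to carry unrelated polynomials of high degree.
In a network, they are closely related.
Fix a piece $I$ of some layer.
The tests of the next few layers, on all of the smaller pieces inside $I$, are low-degree expressions in the same $n$ polynomials.
They therefore lie in one vector space, whose dimension can be far smaller than their degree in $x$.
We cut $I$ once, at points that depend only on this space.
Between the cuts, the number of roots is bounded by the dimension, so the degree is paid for only once in a whole block of layers.

The cuts come from a classical lemma \citep{Polya22}, whose short proof we include.
Write $\operatorname{Wr}(f_1, \dots, f_j) := \det (f_b^{(a-1)})_{a,b=1}^j$ for the Wronskian.

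\begin{lemma}
    \label{lem:polya}
    Let $f_1, \dots, f_N$ be smooth on an open interval $J$, and suppose that $\operatorname{Wr}(f_1, \dots, f_j)$ has no root in $J$ for $j = 1, \dots, N$.
    Then every nontrivial linear combination of $f_1, \dots, f_N$ has at most $N - 1$ roots in $J$.
\end{lemma}

\begin{proof}
    The case $N = 1$ is the hypothesis.
    For $N > 1$, the functions $h_j := (f_{j+1} / f_1)'$ satisfy
    \[
        \operatorname{Wr}(h_1, \dots, h_j) = \operatorname{Wr}(f_1, \dots, f_{j+1}) / f_1^{j+1},
    \]
    so the lemma applies to them by induction.
    If a combination $f$ has $N$ roots, then $(f / f_1)'$ is a combination of $h_1, \dots, h_{N-1}$ with $N - 1$ roots, by Rolle's theorem.
    This combination must be trivial.
    Hence, $f$ is a multiple of $f_1$, and the multiple is zero.
\end{proof}

\begin{lemma}
    \label{lem:blocks}
    Consider a network with one input and $l$ piecewise polynomial layers of degree $k \ge 2$, each with at most $t \ge 1$ tests.
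    Let $s, n \ge 1$, and suppose that layers $s, 2s, \dots$ have width at most $n$.
    Then
    \begin{equation}
        \label{eq:blocks}
        |\Pieces_l| \le t^l \left( k^l (n+1)^{4 k^s} \right)^{\lceil l / s \rceil}.
    \end{equation}
\end{lemma}

\begin{proof}
    Let $a < l$ be a nonnegative multiple of $s$, let $s' := \min(s, l - a)$, and fix $I \in \Pieces_a$.
    On $I$, the vector $\vv_a$ agrees with a vector $\mathbf{q}(x)$ of at most $n$ polynomials.
    Define the nested vector spaces
    \[
        V_r := \{ g(\mathbf{q}) : \deg g \le k^r \} \subset \Reals[x], \qquad r = 1, \dots, s'.
    \]
    Counting monomials gives $N_r := \dim V_r \le (n+1)^{k^r}$.
    Every member of these spaces has degree at most $k^{a+s'} \le k^l$.

    On any piece of layer $a + r - 1$ inside $I$, the vector $\vv_{a+r-1}$ is obtained from $\mathbf{q}$ by composing $r - 1$ polynomial maps of degree at most $k$.
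    On that piece, each test of layer $a + r$ therefore agrees with a member of $V_r$.
    The member depends on the piece, but the space does not.

    Let $N := N_{s'}$, and choose $f_1 = 1, f_2, \dots, f_N$ so that $f_1, \dots, f_{N_r}$ is a basis of $V_r$ for every $r$.
    Linearly independent real polynomials have a nonzero Wronskian.
    Thus, $\operatorname{Wr}(f_1, \dots, f_j)$ is a nonzero polynomial of degree at most $j k^l$.
    Deleting the roots of all these Wronskians from $I$ leaves at most
    \[
        1 + k^l \sum_{j=2}^N j \le k^l N^2 \le k^l (n+1)^{2 k^s}
    \]
    open intervals.

    Let $J$ be one of them.
    By Lemma~\ref{lem:polya}, each nonzero member of $V_r$ has at most $N_r - 1$ roots in $J$.
    Layer $a + r$ therefore divides the intersection of $J$ with a piece of the preceding layer into at most $1 + t (N_r - 1) \le t N_r$ intervals.
    Consequently, $J$ meets at most
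    \[
        \prod_{r=1}^{s'} t N_r \le t^{s'} (n+1)^{k + \dots + k^s} \le t^{s'} (n+1)^{2 k^s}
    \]
    pieces of layer $a + s'$.
    Every such piece inside $I$ is open, and hence meets some $J$.
    Summing over $J$ and $I$, we obtain
    \[
        |\Pieces_{a+s'}| \le t^{s'} k^l (n+1)^{4 k^s} |\Pieces_a|.
    \]
    Multiplying over the $\lceil l / s \rceil$ blocks proves~\eqref{eq:blocks}.
\end{proof}

It remains to choose the block length so that the two factors in parentheses have comparable logarithms.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
    Let $\sigma$ have degree $k$ and $\kappa$ breakpoints.
    Put $y := l / \log n \in [1, l]$ and $s := 1 + \lfloor \log_k y \rfloor$.
    Then
    \[
        \frac{\log(2y)}{2 \log k} \le s \le l, \qquad
        (n+1)^{4 k^s} \le n^{8 k y} = 2^{8 k l}.
    \]
    Lemma~\ref{lem:blocks}, with $t = \kappa n$, gives
    \[
        \log m_\sigma(n, l) \le l \log(\kappa n) + \frac{2 l^2}{s} (\log k + 8k).
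    \]
    The first term is $\Oh(l^2 / y)$, so both terms are $\Oh(l^2 / \log(2y))$.
\end{proof}

As in the piecewise linear case, the bound rules out network sizes for a given task.

\begin{corollary}
    \label{cor:parity}
    Fix $k$ and $C$.
    Suppose that a network of piecewise polynomial layers of degree $k$, with widths and numbers of tests at most $B^C$, computes $x \bmod 2$ with error less than $1/2$ at every integer $0 \le x < 2^B$.
    Then its depth is $\Omega(\sqrt{B \log B})$.
\end{corollary}

\begin{proof}
    Append a layer that compares the output with $1/2$, and let $l$ be the resulting depth.
    Each interval $[x, x+1]$ between two of the given integers contains a knot, so there are at least $(2^B - 1)/2$ knots.
    With $s := \lfloor \frac{1}{4} \log_k B \rfloor$, Lemma~\ref{lem:blocks} gives
    \[
        B - 2 \le C l \log B + (l / s + 1) \left( l \log k + \Oh(B^{1/4} \log B) \right).
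    \]
    If $l \le \epsilon \sqrt{B \log B}$, then the right-hand side is $\Oh(\epsilon^2 B) + o(B)$, which is impossible for small $\epsilon$ and large $B$.
\end{proof}

\begin{remark}
    Corollary~\ref{cor:parity} covers polynomial-size circuits of additions, multiplications, comparisons, and selections, since each level of such a circuit is a layer of degree two.
    For these circuits, the degree arguments of \citet{Montana93} and \citet{Mulmuley99} give depth $\Omega(\sqrt{B})$.
\end{remark}

\section{Tightness of the upper bound}
\label{sec:tight}

A network has many knots if it can read many digits of its input.
For $\beta \in \{0,1\}^B$, let
\begin{equation}
    \label{eq:code}
    x_\beta := \exp\left( \pi \sum_{j=1}^B \beta_j 4^{-j} \right).
\end{equation}
These points increase in the lexicographic order of $\beta$, so the last bit alternates along them.
Hence, \emph{a network whose output equals $\beta_B$ near every $x_\beta$ has at least $2^B - 1$ knots.}

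We will read $b$ bits in each round, from the signs of polynomials of degree $2^{\Oh(b)}$.
Computing such a polynomial from scratch takes on the order of $b$ layers, which gains nothing over a sawtooth wave.
Instead, we compute a few high powers of the input once.
Removing known bits from~\eqref{eq:code} multiplies the input by a known number, and thus merely rescales each power.
The polynomials of high degree are then polynomials of low degree in the stored powers.
Lemma~\ref{lem:oscillation} gives explicit polynomials with the required signs, Lemma~\ref{lem:permanent} reduces their evaluation to the permanent, and Lemma~\ref{lem:reader} assembles the rounds.
None of these lemmas uses the hypothesis of Theorem~\ref{thm:tight}.

For an integer $j \ge 1$ and a positive multiple $A$ of four, let $\lambda(v) := v (1 - v^2)^{2j}$, and define
\begin{equation}
    \label{eq:F}
    F_j(x) := \sum_{|a| \le 5A/4} \; \sum_{r=0}^{4A} (-1)^a
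    \exp\left( -\frac{\pi a^2}{2A} - \frac{\pi}{A} \bigl( r - 2A - \lambda(a/A) \bigr)^2 \right) x^r,
\end{equation}
where $a$ runs over integers.
The function $\lambda$ is small on the real points that occur in the sum, whereas $\lambda(\iu) = 4^j \iu$.
The alternating Gaussian weights have the effect of evaluating $\lambda$ at $\pm \iu$.

\begin{lemma}
    \label{lem:oscillation}
    There is an absolute constant $C_0$ with the following property.
    Suppose that $H \ge 1$, $A \ge C_0 (jH)^2$, $0 \le \theta \le 2$, and $4^j \theta \le H$.
    If $|\cos(4^j \theta)| \ge 1/2$, then $F_j(e^\theta)$ is nonzero and has the sign of $\cos(4^j \theta)$.
\end{lemma}

\begin{proof}
    Put $T := \pi A / 2$.
    We first show that for large $C_0$, the sum
    \[
        G := \sum_{|a| \le 5A/4} (-1)^a e^{-T (a/A)^2} e^{\theta \lambda(a/A)}
    \]
    satisfies
    \begin{equation}
        \label{eq:G}
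        \left| \frac{G}{\sqrt{8A} \, e^{-T}} - \cos(4^j \theta) \right| \le \frac{1}{8}.
    \end{equation}

    Let $V := 5/4 + 1/(2A) \le \sqrt{2}$, so that $AV$ is half of an odd integer.
    The function $\pi A / \sin(\pi A v)$ has residue $(-1)^a$ at $v = a/A$.
    Apply the residue theorem on the rhombus with vertices $\pm V$ and $\pm \iu$.
    By symmetry under conjugation and the identity $1 / \sin w = -2 \iu e^{\iu w} / (1 - e^{2 \iu w})$,
    \begin{equation}
        \label{eq:contour}
        G = 2 A e^{-T} \operatorname{Re} \int_\Gamma
        \frac{e^{-T (v - \iu)^2} e^{\theta \lambda(v)}}{1 - e^{2 \pi \iu A v}} \, dv,
    \end{equation}
    where $\Gamma$ is the polygonal path from $-V$ through $\iu$ to $V$.
    Its two segments are
    \[
        v = \iu \pm \omega_\pm \tau = \pm V \tau + \iu (1 - \tau), \qquad
        \omega_\pm := V \mp \iu, \quad 0 \le \tau \le 1.
    \]
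    Note that $|\omega_\pm| \le 2$ and $\operatorname{Re} \omega_\pm^2 = V^2 - 1 \ge 1/2$.

    We need two estimates on $\Gamma$.
    Write $v = X + \iu Y$.
    First,
    \[
        e^{2 \pi \iu A v} = -e^{\mp 2 \pi \iu A V Y} e^{-2 \pi A Y}.
    \]
    This number has nonpositive real part if $A V Y \le 1/4$, and modulus at most $e^{-\pi / (2V)} < 1/2$ otherwise.
    The denominator in~\eqref{eq:contour} therefore has modulus at least $1/2$.
    Second, since $|1 - v^2|^2 = (1 + X^2 + Y^2)^2 - 4 X^2$, the inequality $|1 - v^2| \le 2$ is equivalent to
    \[
        Y^2 + \left( \sqrt{1 + X^2} - 1 \right)^2 \le 1.
    \]
    This holds on $\Gamma$, because $Y = 1 - \tau$ and $\sqrt{1 + X^2} - 1 \le X^2 / 2 \le \tau$.
    Together with $|v|^2 \le 2$, it gives $|\lambda'(v)| \le (4j + 1) 4^j \le 5 j 4^j$, and so
    \begin{equation}
        \label{eq:lipschitz}
        |\theta \lambda(v) - \iu 4^j \theta| \le 10 j H \tau.
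    \end{equation}

    After the substitution $\tau = \xi / \sqrt{T}$, the integral in~\eqref{eq:contour} becomes $e^{\iu 4^j \theta} \sqrt{\pi / T} \, Z$, where
    \[
        Z := \frac{1}{\sqrt{\pi}} \sum_\pm \omega_\pm \int_0^{\sqrt{T}}
        e^{-\omega_\pm^2 \xi^2} \,
        \frac{e^{\theta \lambda(v) - \iu 4^j \theta}}{1 - e^{2 \pi \iu A v}} \, d\xi.
    \]
    Consider any sequence of parameters with $0 \le 4^j \theta \le H$ and $A / (jH)^2 \to \infty$.
    Then $T \to \infty$ and $\omega_\pm \to 5/4 \mp \iu$.
    For fixed $\xi$, the fraction in the integrand tends to one, by~\eqref{eq:lipschitz} and because $|e^{2 \pi \iu A v}| = e^{-2 \pi A (1 - \tau)}$.
    The integrands are eventually bounded by $2 e^{-\xi^2/2 + \xi}$.
    Since $\omega \int_0^\infty e^{-\omega^2 \xi^2} d\xi = \sqrt{\pi}/2$ for $|\arg \omega| < \pi/4$, dominated convergence gives $Z \to 1$.
    The sequence was arbitrary, so $|Z - 1| \le 1/8$ whenever $C_0$ is large enough.
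    As $2 A \sqrt{\pi / T} = \sqrt{8A}$, this proves~\eqref{eq:G}.

    We now pass from the real exponents $\lambda(a/A)$ to the integer exponents $r$.
    Fix $a$, and let $\alpha := \lambda(a/A)$ and $\mu := \alpha + A \theta / (2 \pi)$.
    Then $|\alpha| \le 5/4$ and $|\mu| \le A$.
    Completing the square gives
    \[
        \sum_{|r| \le 2A} e^{-\pi (r - \alpha)^2 / A} e^{r \theta}
        = e^{\alpha \theta + A \theta^2 / (4 \pi)} \sum_{|r| \le 2A} e^{-\pi (r - \mu)^2 / A}.
    \]
    By Poisson summation, the last sum, if extended over all integers, equals $\sqrt{A} \sum_{h \in \mathbb{Z}} e^{-\pi A h^2} e^{2 \pi \iu h \mu}$.
    This differs from $\sqrt{A}$ by at most $3 \sqrt{A} \, e^{-\pi A}$.
    The terms with $|r| > 2A$ contribute at most $2 \sum_{h > A} e^{-\pi h^2 / A} \le e^{-\pi A}$.
    The truncated sum is thus $\sqrt{A} (1 + \delta_a)$, where $|\delta_a| \le 4 e^{-\pi A}$.
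    Shifting $r$ by $2A$ and summing over $a$, we find that
    \[
        F_j(e^\theta) = \sqrt{A} \, e^{2 A \theta + A \theta^2 / (4 \pi)} (G + E), \qquad
        |E| \le 4 (5A/2 + 1) e^{5/2} e^{-\pi A}.
    \]
    For large $C_0$, we have $|E| \le \frac{1}{8} \sqrt{8A} \, e^{-\pi A / 2}$.
    By~\eqref{eq:G}, $F_j(e^\theta)$ is then a positive multiple of a number within $1/4$ of $\cos(4^j \theta)$.
\end{proof}

Next, we recall two results on arithmetic circuits.
A \emph{circuit} builds a polynomial from variables and real constants by binary additions and multiplications; its size is its number of nodes, and it is a \emph{formula} if its graph is a tree.
Let $\chi(N)$ be the least size of a circuit for the permanent of an $N \times N$ matrix of variables.
This function is nondecreasing, and $\chi(N) \ge N$.
The statement $\VP = \VNP$ over $\Reals$ is equivalent to $\chi(N) = N^{\Oh(1)}$.
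\begin{itemize}
    \item \emph{Completeness of the permanent} \citep[see also \citealp{Burgisser00}, Chapter~2]{Valiant79}.
    If $f(\y, \z)$ has a formula of size $S$ and $\z$ has at most $S$ entries, then the sum of $f(\y, \z)$ over all $0$--$1$ vectors $\z$ is the permanent of a matrix of order $S^{\Oh(1)}$, whose entries are constants and entries of $\y$.
    \item \emph{Depth reduction} \citep[see also \citealp{Allender98}]{Valiant83}.
    A polynomial of degree at most $d \ge 2$ with a circuit of size $S$ can be computed in depth $\Oh(\log d)$ by $(Sd)^{\Oh(1)}$ gates, each of which is a product of two factors or a linear combination of any number of terms.
    In our terminology, it has a program of depth $\Oh(\log d)$ and width $(Sd)^{\Oh(1)}$ without comparisons.
\end{itemize}

For the rest of the paper, $b$ is an integer larger than a suitable absolute constant, $\nu$ is a positive divisor of $b$, and
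\begin{equation}
    \label{eq:parameters}
    A := 2^{5b}, \qquad R := 2^\nu, \qquad d := 6b / \nu.
\end{equation}
Since $4A < R^d$, every exponent in~\eqref{eq:F} has an expansion $r = \sum_{h=0}^{d-1} r_h R^h$ with digits $0 \le r_h < R$.
Introduce the variables $\y = (y_{h,c})$ for $0 \le h < d$ and $0 \le c < R$.
Let $P_j(\y)$ be the polynomial obtained from~\eqref{eq:F} by replacing $x^r$ with $\prod_h y_{h, r_h}$.
It has degree at most $d$, and
\begin{equation}
    \label{eq:powers}
    F_j(x) = P_j(\y(x)), \qquad \text{where } y_{h,c}(x) := x^{c R^h}.
\end{equation}

\begin{lemma}
    \label{lem:permanent}
    There is an absolute integer constant $C_1$ such that for $1 \le j \le b^2$, the polynomial $P_j$ has a program without comparisons, of depth at most $C_1 \log d$ and width at most $\chi((Rb)^{C_1})^{C_1}$.
\end{lemma}

\begin{proof}
    The exponential in~\eqref{eq:F} equals $\rho^{Q(a,r)}$, where $\rho := \exp(-\pi / (2 A^{8j+3}))$ and
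    \[
        Q(a, r) := a^2 A^{8j+2} + 2 \left( (r - 2A) A^{4j+1} - a (A^2 - a^2)^{2j} \right)^2.
    \]
    This is a nonnegative integer with $\Oh(b^3)$ binary digits.
    We follow the usual proof of Valiant's criterion.
    Encode each of $a + 5A/4$ and $r$ with $6b$ bits.
    A Boolean circuit with $b^{\Oh(1)}$ gates of fan-in at most two computes from these bits the indicator $z_{\mathrm{in}}$ that $(a, r)$ lies in the range of~\eqref{eq:F}, the parity $z_{\mathrm{odd}}$ of $a$, and the binary digits $Q_0, Q_1, \dots$ of $Q(a, r)$.

    Let $\z$ have one entry for every input and gate of this circuit.
    Let $K(\z)$ be the product, over all gates, of a polynomial of constant size that equals one on $0$--$1$ values consistent with the gate, and zero on inconsistent ones.
    Define
    \[
        f(\y, \z) := K(\z) \, z_{\mathrm{in}} (1 - 2 z_{\mathrm{odd}})
        \prod_i \left( 1 + (\rho^{2^i} - 1) Q_i \right)
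        \prod_{h=0}^{d-1} \sum_{c=0}^{R-1} \one[r_h = c] \, y_{h,c}.
    \]
    Here, $\one[r_h = c]$ is written as a product of $\nu$ factors, each of which is a bit of $r$ or one minus that bit.
    This is a formula of size $(Rb)^{\Oh(1)}$.
    Every assignment of the inputs has exactly one consistent extension to the gates, so the sum of $f$ over all $0$--$1$ vectors $\z$ is $P_j(\y)$.
    By completeness, $P_j$ has a circuit of size $\chi((Rb)^{\Oh(1)})$.
    Depth reduction gives the program.
\end{proof}

\begin{lemma}
    \label{lem:reader}
    There is an absolute integer constant $C_2$ with the following property.
    For $1 \le u \le b$ and $B := ub$, some program of
    \[
        \text{depth at most } 6b + C_2 u \log d
        \quad \text{and} \quad
        \text{width at most } \chi\bigl( (Rb)^{C_2} \bigr)^{C_2}
    \]
    maps $x_\beta$ to $\beta$ for every $\beta \in \{0,1\}^B$, and all of these inputs are regular.
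\end{lemma}

\begin{proof}
    The first $6b$ steps compute $\y(x)$.
    They square $x$ repeatedly, and multiply each square into those of the $dR$ entries whose exponent has the corresponding binary digit.

    The program then performs $u$ rounds.
    At the start of a round, it has read the first $j_0$ bits, where $j_0$ is a multiple of $b$, and it holds those bits and the vector $\y(e^\theta)$, where
    \[
        \theta := \pi \sum_{i > j_0} \beta_i 4^{-i} \le 2 \cdot 4^{-j_0}.
    \]
    Let $j_0 < j \le j_0 + b$.
    The number $4^j \theta / \pi$ is the sum of an even integer, the bit $\beta_j$, and a number in $[0, 1/3)$.
    Hence, $(-1)^{\beta_j} \cos(4^j \theta) \ge 1/2$.
    Furthermore, $4^j \theta \le H := 2 \cdot 4^b$, and since $j \le b^2$ and $b$ is large,
    \[
        C_0 (jH)^2 \le 4 C_0 b^4 16^b \le A.
    \]
    Lemma~\ref{lem:oscillation} and~\eqref{eq:powers} now give
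    \begin{equation}
        \label{eq:read}
        (-1)^{\beta_j} P_j(\y(e^\theta)) > 0, \qquad j_0 < j \le j_0 + b.
    \end{equation}
    The program evaluates these $b$ polynomials in parallel using Lemma~\ref{lem:permanent}, and obtains the next $b$ bits by comparisons with nonzero arguments.

    To prepare the next round, it must make the replacement
    \begin{equation}
        \label{eq:update}
        y_{h,c} \longmapsto y_{h,c} \prod_{j = j_0 + 1}^{j_0 + b} \exp\left( -\pi \beta_j 4^{-j} c R^h \right).
    \end{equation}
    Divide the new bits into $b / \nu$ groups of $\nu$.
    For each group and each of its $R$ possible values, one comparison gives the indicator that the group has that value.
    Its argument is $1/2$ minus the number of disagreeing bits, which is affine in the bits and never zero.
    The contribution of one group to~\eqref{eq:update} is a linear function of these indicators.
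    Each new entry is thus a product of $b / \nu + 1 \le d$ affine functions, and takes at most $\lceil \log d \rceil$ steps.

    A round has depth $\Oh(\log d)$ in total.
    Apart from the $b$ programs of Lemma~\ref{lem:permanent}, it holds only $(Rb)^{\Oh(1)}$ numbers at a time.
    The stated bounds follow.
\end{proof}

By Lemma~\ref{lem:simulation}, the program of Lemma~\ref{lem:reader} becomes a $\sigma$-network of the same depth, with at most $2(k+1)$ times the width.
The bit $\beta_B$ is the result of a comparison, and is constant near each $x_\beta$.
If we take it as the output, then the network has at least $2^{ub} - 1$ knots.
Only the choice of parameters remains.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
    If $\chi(N) = N^{\Oh(1)}$, then the network just described has width at most $(2^\nu b)^{C_3}$ for some constant $C_3 \ge 12$.
    Let $l$ be large and $l^{2 C_3} \le n \le 2^l$, and set
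    \[
        \nu := \left\lfloor \frac{\log n}{2 C_3} \right\rfloor, \qquad
        b := \nu \left\lfloor \frac{l}{12 \nu} \right\rfloor, \qquad
        u := \min\left( b, \left\lfloor \frac{l}{2 C_2 \log d} \right\rfloor \right),
    \]
    with $d = 6b / \nu$ as before.
    Since $1 \le \nu \le l / 24$, we have $l / 24 \le b \le l / 12$.
    The width is at most $\sqrt{n} \, l^{C_3} \le n$, and the depth is at most $l/2 + l/2$; we pad the program to depth exactly $l$.
    Finally, $d = \Oh(l / \log n)$, so $\log d = \Oh(\log(2l / \log n))$.
    Therefore, $ub = \Omega(l^2 / \log(2l / \log n))$, which proves~\eqref{eq:tight}.
\end{proof}

Read in the other direction, the construction converts upper bounds on knots into lower bounds on circuits.

\begin{corollary}
    \label{cor:permanent}
    Let $\sigma$ be any one admissible activation function.
    \begin{enumerate}
        \item[(a)] If $\log m_\sigma(l^C, l) = o(l^2 / \log l)$ for every fixed integer $C \ge 1$, then $\VP \ne \VNP$ over $\Reals$.
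        \item[(b)] If $m_\sigma(n, l) \le (nl)^{\Oh(l)}$ for all $n, l \ge 2$, then $\chi(N) \ge 2^{N^c}$ for some $c > 0$ and all large $N$.
    \end{enumerate}
\end{corollary}

\begin{proof}
    Part~(a) follows from Theorem~\ref{thm:tight}.
    For part~(b), take $\nu = 1$ and $u = \lfloor b / \log b \rfloor$ in Lemma~\ref{lem:reader}.
    The resulting network has depth $l = \Oh(b)$, width $n = \Oh(\chi((2b)^{C_2})^{C_2})$, and $2^{\Omega(b^2 / \log b)}$ knots.
    The assumed bound forces $\log n = \Omega(b / \log b)$.
    Hence, $\log \chi((2b)^{C_2}) = \Omega(b / \log b)$ for all large $b$, and the claim follows because $\chi$ is nondecreasing.
\end{proof}

The same networks bear on the VC dimension.
An \emph{architecture} is a layered graph of neurons, with any number of inputs, whose weights and biases are free parameters.
Its VC dimension is the largest size of a set of inputs on which every $0$--$1$ labeling is obtained by choosing the parameters and comparing the output with $1/2$.

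\begin{corollary}
    \label{cor:vc}
    Suppose that $\VP = \VNP$ over $\Reals$, and let $\sigma$ be admissible.
    There are constants $c, C > 0$ such that for all large $l$ and all $W \ge l^C$, some architecture with $l$ hidden layers of $\sigma$-neurons and at most $W$ parameters has VC dimension at least $c W l^2 / \log l$.
    In particular, an upper bound $\Oh(W l \log W)$ for any one admissible activation would imply $\VP \ne \VNP$ over $\Reals$.
\end{corollary}

\begin{proof}
    In Lemma~\ref{lem:reader}, take $\nu = 1$, $b = \Theta(l)$, and $u = \Theta(l / \log l)$, so that after padding the depth is $l - 2$.
    The width is $l^{\Oh(1)}$, and $B = \Theta(l^2 / \log l)$.
    Let $M := \lfloor W / (4(k+1)) \rfloor$, and consider the $MB$ inputs $(\xi, \eta) \in \Reals^M \times \Reals^B$ in which both $\xi$ and $\eta$ are standard basis vectors.
    A labeling of these inputs is a list $\beta^{(1)}, \dots, \beta^{(M)} \in \{0,1\}^B$.

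    The first step of a program for this labeling forms $x := \sum_h x_{\beta^{(h)}} \xi_h$.
    The next $l - 2$ steps read the bits $\beta$ of $x$, while $\eta$ is carried along.
    The last step forms the products $\beta_j \eta_j$, whose sum is the desired label.
    In the network given by Lemma~\ref{lem:simulation}, only $2(k+1)$ neurons need to be connected to $\xi$, and all other connections and biases number $l^{\Oh(1)}$.
    One architecture with at most $W/2 + l^{\Oh(1)} \le W$ parameters therefore realizes every labeling.
    For the last assertion, take $W = \lceil l^C \rceil$.
\end{proof}

\section{Example constructions with unconditionally tight bounds}
\label{sec:examples}

The permanent was needed for one purpose only, namely, to evaluate the polynomials $P_j$ in few steps at small width.
In the two settings of Theorem~\ref{thm:examples}, they can be evaluated directly.
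A piecewise polynomial layer can also finish a round at once.
If its tests are the $b$ polynomials in~\eqref{eq:read}, then their signs determine the new bits, and~\eqref{eq:update} is a linear map for each sign vector.
We let this layer output the updated vector $\y$ and the last bit read, for a width of $dR + 1$; on sign vectors that contain a zero, it outputs zero.
After $u \le b$ rounds, the last bit equals $\beta_{ub}$ near each $x_\beta$, since the inequalities~\eqref{eq:read} are strict.
The network then has at least $2^{ub} - 1$ knots.

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
    In both parts, let $l$ be large, take $\nu := \lfloor \log l \rfloor$, so that $R \le l$, and fill unused layers with identity maps.

    For part~(a), we have $l / (2 \log l) < 2^s \le l / \log l$.
    Lemma~\ref{lem:blocks}, with $k = 2$ and $n = t = l^2$, bounds the number of knots by
    \[
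        l^{2l} \left( 2^l (l^2 + 1)^{4l / \log l} \right)^{\lceil l/s \rceil} = 2^{\Oh(l^2 / \log l)}.
    \]
    For the lower bound, take $b := \nu \lfloor l / (24 \log l) \rfloor$ and $u := \lfloor l / (2s) \rfloor \le b$.
    Then $6b \le l/4$ and $d \le l / (4 \log l) \le 2^{s-1}$.
    Compute $\y(x)$ with $6b$ quadratic layers of width at most $dR + 1 \le l^2$, as in Lemma~\ref{lem:reader}, and pad to the next multiple of $s$.
    Each round takes $s$ layers.
    The first $s - 1$ have no tests, and compute all monomials in $\y$ of degree at most $2^{s-1}$ by doubling the degree.
    The polynomials $P_j$ are linear in these monomials, so the $s$th layer finishes the round, and it has width at most $l^2$.
    The depth is at most $l/4 + s + l/2 \le l$, and $ub = \Theta(l^2 / \log l)$.

    For part~(b), the upper bound is~\eqref{eq:naive}.
    For the lower bound, take $b := \nu \lfloor l / 12 \rfloor \le l^2$ and $u := \lfloor l/2 \rfloor \le b$, so that $d \le l/2$.
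    For $h = 0, \dots, d - 1$, layer $h + 1$ raises $x^{R^h}$ to the powers $0, \dots, R$ and carries along the earlier entries of $\y(x)$.
    These layers have degree at most $l$ and width at most $dR + 1 \le l^2$.
    The polynomials $P_j$ have degree at most $l$, so they are allowed as tests, and each round takes one layer.
    The depth is at most $d + u \le l$, and $ub = \Theta(l^2 \log l)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For linear splines, counting roots one layer at a time gives the exact maximum number of knots.
For splines of any fixed higher degree, the same count is wrong in the order of its exponent, unless the width is exponential in the depth.
At polynomial width, the correct cost of the degree is at most one factor $k^l$ for every $\Theta(\log l)$ layers, which gives $2^{\Oh(l^2 / \log l)}$ knots.
This order is attained when the layers between bottlenecks may be wide, and it is attained by ordinary networks if the permanent is easy.

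We have not determined the true order of $\log m_\sigma(n, l)$.
At polynomial width, it may well be $l \log l$, as it is for the rectified linear unit, but Corollary~\ref{cor:permanent} shows that a proof of this would separate $\VP$ from $\VNP$.
Our upper bound is also restricted to one input, since Lemma~\ref{lem:polya} depends on Rolle's theorem.
It therefore does not improve the upper bound on the VC dimension, which requires counting regions in the space of all parameters.
A natural next question is whether the term $W l^2$ can be reduced to $W l^2 / \log l$ for networks of polynomial size.
By Corollary~\ref{cor:vc}, any reduction beyond that would again prove Valiant's conjecture.

\begin{thebibliography}{99}
\small

\bibitem[Allender et~al.(1998)]{Allender98}
E.~Allender, J.~Jiao, M.~Mahajan, and V.~Vinay.
Non-commutative arithmetic circuits: depth reduction and size lower bounds.
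\emph{Theoretical Computer Science}, 209:47--86, 1998.

\bibitem[Bartlett et~al.(1998)]{Bartlett98}
P.~L. Bartlett, V.~Maiorov, and R.~Meir.
Almost linear VC-dimension bounds for piecewise polynomial networks.
\emph{Neural Computation}, 10:2159--2173, 1998.

\bibitem[Bartlett et~al.(2019)]{Bartlett19}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{Journal of Machine Learning Research}, 20(63):1--17, 2019.

\bibitem[Berry(1994)]{Berry94}
M.~V. Berry.
Faster than Fourier.
In \emph{Quantum Coherence and Reality}, pages 55--65. World Scientific, 1994.

\bibitem[B\"urgisser(2000)]{Burgisser00}
P.~B\"urgisser.
\emph{Completeness and Reduction in Algebraic Complexity Theory}.
Springer, 2000.

\bibitem[B\"urgisser(2009)]{Burgisser09}
P.~B\"urgisser.
On defining integers and proving arithmetic circuit lower bounds.
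\emph{Computational Complexity}, 18:81--103, 2009.

\bibitem[Chen(2016)]{Chen16}
K.~K. Chen.
The upper bound on knots in neural networks.
arXiv:1611.09448, 2016.

\bibitem[Doron-Arad and Mossel(2026)]{DoronArad26}
I.~Doron-Arad and E.~Mossel.
Why ReLU? A bit-model dichotomy for deep network training.
arXiv:2602.19017, 2026.

\bibitem[Goldberg and Jerrum(1995)]{Goldberg95}
P.~W. Goldberg and M.~R. Jerrum.
Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.
\emph{Machine Learning}, 18:131--148, 1995.

\bibitem[Hrube\v{s}(2013)]{Hrubes13}
P.~Hrube\v{s}.
On the real $\tau$-conjecture and the distribution of complex roots.
\emph{Theory of Computing}, 9:403--411, 2013.

\bibitem[Koiran(2011)]{Koiran11}
P.~Koiran.
Shallow circuits with high-powered inputs.
In \emph{Innovations in Computer Science}, pages 309--320, 2011.

\bibitem[Koiran et~al.(2015)]{Koiran15}
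P.~Koiran, N.~Portier, and S.~Tavenas.
A Wronskian approach to the real $\tau$-conjecture.
\emph{Journal of Symbolic Computation}, 68:195--214, 2015.

\bibitem[Monta\~na and Pardo(1993)]{Montana93}
J.~L. Monta\~na and L.~M. Pardo.
Lower bounds for arithmetic networks.
\emph{Applicable Algebra in Engineering, Communication and Computing}, 4:1--24, 1993.

\bibitem[Mont\'ufar et~al.(2014)]{Montufar14}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio.
On the number of linear regions of deep neural networks.
In \emph{Advances in Neural Information Processing Systems 27}, pages 2924--2932, 2014.

\bibitem[Mulmuley(1999)]{Mulmuley99}
K.~Mulmuley.
Lower bounds in a parallel model without bit operations.
\emph{SIAM Journal on Computing}, 28:1460--1509, 1999.

\bibitem[P\'olya(1922)]{Polya22}
G.~P\'olya.
On the mean-value theorem corresponding to a given linear homogeneous differential equation.
\emph{Transactions of the American Mathematical Society}, 24:312--324, 1922.

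\bibitem[Serra et~al.(2018)]{Serra18}
T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam.
Bounding and counting linear regions of deep neural networks.
In \emph{International Conference on Machine Learning}, 2018. arXiv:1711.02114.

\bibitem[Telgarsky(2016)]{Telgarsky16}
M.~Telgarsky.
Benefits of depth in neural networks.
In \emph{Conference on Learning Theory}, pages 1517--1539, 2016.

\bibitem[Valiant(1979)]{Valiant79}
L.~G. Valiant.
Completeness classes in algebra.
In \emph{ACM Symposium on Theory of Computing}, pages 249--261, 1979.

\bibitem[Valiant et~al.(1983)]{Valiant83}
L.~G. Valiant, S.~Skyum, S.~Berkowitz, and C.~Rackoff.
Fast parallel computation of polynomials using few processors.
\emph{SIAM Journal on Computing}, 12:641--644, 1983.

\bibitem[Voorhoeve and van der Poorten(1975)]{Voorhoeve75}
M.~Voorhoeve and A.~J. van der Poorten.
Wronskian determinants and the zeros of certain functions.
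\emph{Indagationes Mathematicae}, 37:417--424, 1975.

\end{thebibliography}

\end{document}
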